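\documentclass{amsart}
\usepackage{amssymb,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\df}[1]{\emph{#1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Cur}{\mathit{Cur}}
\newcommand{\Prev}{\mathit{Prev}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{#1.}\ \emph{#2}\par\nopagebreak\smallskip}

\begin{document}

\title[A commutative clock that recovers]{A one-bit commutative clock\\
that recovers from every initial configuration\\
on finite grids and median graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ``marching soldiers'' scheme simulates a synchronous network by a
commutative rule, so the history of each site does not depend on the order of
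updates. G\'acs showed that in one dimension even a wrongly initialized copy of
the scheme computes a trajectory of the simulated automaton. He remarked that
in a network with cycles it can deadlock instead. We ask whether such
deadlocks can be repaired without giving up commutativity.

They can on a finite rectangular grid of any dimension, and on every finite
median graph. We construct a commutative clock, with one bit per site and
reading to distance 4, that never enables two adjacent sites together and
returns from every configuration to the marching schedule. With it, every
nearest-neighbor automaton with $n$ states has a commutative simulation with
$2n^{2}$ states, running at half speed. Whatever the initial configuration,
the histories form a synchronous trajectory of the simulated automaton after at
most $D+1$ terms are dropped from each, where $D$ is the diameter.

The result covers all finite planar lattice domains without holes. For domains
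with holes, no bounded number of states and bounded range suffice for a clock
with these properties, even if each site may have its own rule.
\end{abstract}

\maketitle

\section{Introduction}\label{s.intro}

A \df{network} is a finite connected graph, whose vertices are called
\df{sites}. Its diameter is denoted by $D$. A \df{configuration} $\xi$ assigns
a state to each site. An \df{automaton} of \df{radius} $r$ is a map $f$ from
configurations to configurations for which $f(\xi)(x)$ is determined by the
states within distance $r$ of $x$. Different sites may follow different rules.
Site $x$ is \df{free} if $f(\xi)(x)\ne\xi(x)$, and to \df{update} a free site
is to replace $\xi(x)$ with $f(\xi)(x)$. In each step of a \df{trajectory}
$\eta(x,t)$, some set of free sites is updated. In a \df{synchronous}
trajectory, all free sites are. The number of updates of $x$ in the first $t$
steps is its \df{effective age} $\tau(x,t)$.

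An automaton is \df{commutative} if, whenever two different sites $x,z$ are
free, updating $z$ leaves $f(\xi)(x)$ unchanged. Then a free site stays free
until it is updated, and every step can be split into updates of single sites.
We use two facts about commutative automata, proved by G\'acs
in~\cite[Theorem~2 and its proof]{Gacs}.
\begin{enumerate}[(G1)]
\item They have \df{invariant histories}: for each initial configuration there
is a function $\zeta$ such that $\eta(x,t)=\zeta(x,\tau(x,t))$ in all
trajectories starting from it.
\item Among these trajectories, the synchronous one has the largest
$\tau(x,t)$, for all $x,t$.
\end{enumerate}

The main example of~\cite{Gacs}, which goes back to~\cite{Nakamura}, is the
marching soldiers scheme. Each site counts its steps modulo~3 and advances when
no neighbor is behind it. On a line, the histories arising from \emph{any}
initial configuration can be shifted in time so that they obey the simulated
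rule~\cite[Theorem~4]{Gacs}. The remark following that theorem points out what
goes wrong elsewhere: the lags around a cycle may have a nonzero sum, and the
network can come to a halt.

One would like to add transitions that repair such a state. But commutativity
is a condition on all configurations, the faulty ones included. It forbids the
outcome to depend on whether a repair reaches a site before or after the site
takes its next step. Can a rule recover from every configuration under this
restriction?

Let us isolate the timing part of the question. A \df{clock} is a commutative
automaton in which no configuration has two adjacent free sites. Any
nearest-neighbor computation can be attached to a clock: if each site takes a
computation step whenever its clock state changes, the combined automaton is
again commutative. A \df{height function} is an integer function on the sites
whose values at adjacent sites differ by exactly~1. A configuration of a clock
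is \df{marching} if there is a height function $h_{0}$ such that, in every
trajectory starting from it and at every time $t$, the free sites are exactly
the local minima of
\[
 h_{0}+2\tau(\cdot,t).
\]
This is the marching soldiers schedule with neighbors half a step apart, a case
of scheduling by edge reversal~\cite{BG}. Under synchronous updating the
minimum height grows in each step, so each site is updated at least $(t-D)/2$
times in $t$ steps. A clock \df{recovers} if every configuration has a free
site, and every trajectory with infinitely many updates reaches a marching
configuration.

Our networks will be built as follows. A single site is \df{layered}. Let $H$
be a layered network and let $P$ be an induced subgraph of $H$ that is itself a
layered network. Add to $H$ a disjoint copy $L$ of $P$, and join each $x\in L$
to its original $p(x)\in P$. The result is \df{layered}, too. We call $L$ a
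\df{layer} and $p(x)$ the \df{parent} of $x$.

\begin{example}\label{x.layered}\
\begin{enumerate}
\item A \df{box} $\prod_{i=1}^{d}\{0,\dots,n_{i}\}\subset\ZZ^{d}$ is layered.
Start from the origin and extend it one unit at a time, first in direction $d$,
then in direction $d-1$, and so on. This adds $D$ layers. The parent of $x$ is
$x-e_{i}$, where $i$ is the least index with $x_{i}>0$.

\item A graph is \df{median} if for any three vertices there is exactly one
vertex lying on a shortest path between each two of them. By a theorem of
Mulder~\cite{Mulder}, the finite median graphs are those obtained by the above
construction with $P$ always convex in $H$. Convex subgraphs of median graphs
are median, so by induction all finite median graphs are layered. They include
products of trees. They also include the \df{planar domains without holes},
that is, the finite connected subgraphs of $\ZZ^{2}$ all of whose bounded faces
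are unit squares (these are squaregraphs, see~\cite{BCE}).
\end{enumerate}
\end{example}

\begin{theorem}\label{t.clock}
Every layered network has a recovering clock with two states and radius~$4$.
In each of its trajectories, the configuration is marching as soon as some site
has been updated $2D$ times.
\end{theorem}

From this clock we obtain a replacement for the one-dimensional theorem
of~\cite{Gacs}.

\begin{theorem}\label{t.sim}
Let $f_{1}$ be an automaton of radius~$1$ with state set $S$ on a layered
network. There is a commutative automaton $f_{2}$ of radius~$4$ on the same
network, with states $(\Cur,\Prev,b)\in S^{2}\times\{0,1\}$, having the
following properties. Every configuration has a free site, and a trajectory
with infinitely many updates updates each site infinitely often. For every
initial configuration there are integers $0\le m(x)\le D$ such that
\[
 \bar\eta(x,g)=\zeta(x,g+m(x)).\Cur
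\]
satisfies
\begin{equation}\label{e.sim}
 \bar\eta(\cdot,g+1)=f_{1}(\bar\eta(\cdot,g))
\end{equation}
for all $g\ge1$. If all bits $b$ are initially $0$ then $m=0$,
and~\eqref{e.sim} holds also for $g=0$.
\end{theorem}

Lost data are of course not restored. What is restored is a correct simulation
of $f_{1}$, starting from a configuration that does not depend on the order of
updates.

\begin{theorem}\label{t.box}
For each $d$, the clocks of Theorem~\ref{t.clock} on all $d$-dimensional boxes
can be given by a single cellular automaton rule with free boundary condition.
Every synchronous trajectory of this rule on a box of diameter $D$ is marching
after $dD(4D+5)$ steps.
\end{theorem}

Some restriction on the network is necessary, already in the plane.

\begin{theorem}\label{t.holes}
For all $r,k\ge1$ there is a connected induced subgraph of $\ZZ^{2}$, with
$2k-1$ holes and at most $60rk$ sites, on which there is no recovering clock of
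radius $r$ with at most $k^{1/(2r)}$ states per site.
\end{theorem}

Thus for a fixed radius $r\ge4$, one bit per site suffices on planar domains
without holes, while a domain with holes and $N$ sites can require
$\Omega(\log N)$ bits.

Recovery from all initial configurations is
self-stabilization~\cite{Dijkstra}, and much is known about it when invariant
histories are not required. Clocks in arbitrary anonymous networks can be
brought into step with $O(D)$ states~\cite{EK,DIJM}, and in $O(D)$
rounds~\cite{DIJM}. Itkis and Levin~\cite{IL} do it with finite automata, in
part randomized. Cook, G\'acs and Winfree~\cite{CGW} treat inconsistent lags as
topological defects, as we will, and remove localized ones in three dimensions.
The same defects appear as an obstacle in two dimensions in~\cite{DST}.

The closest earlier objects are the alternators of Gouda and Haddix, which are
clocks in our sense. Their alternator for a line has one bit per
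site~\cite{GH97}, and on a line our rule is this known one (it is also the
elementary rule~212 discussed in~\cite{Baburin}). For trees, see~\cite{JADT}.
Their alternator for arbitrary networks~\cite{GH07} has radius~1, but its number
of states grows with the network. I know of no earlier commutative rule with a
bounded number of states that recovers on two-dimensional boxes.

\section{A commutative rule without deadlock}\label{s.rule}

Fix a layered network together with its construction. The starting site $o$
counts as the earliest layer. We call $x$ a \df{child} of $p(x)$. A site has at
most one child in each layer. Two \emph{adjacent} sites of the same layer are
called \df{peers}. Every edge joins either a parent and a child, or two peers,
and the parents of peers are adjacent.

The \df{depth} of a site is defined by $|o|=0$ and $|x|=|p(x)|+1$. By induction
on the layers, the depths of adjacent sites differ by exactly~1. Hence
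$|x|=\dist(o,x)\le D$. A neighbor of $x$ is called \df{lower} or \df{upper}
according to its depth.

The state of site $x$ is a bit $b(x)$. The bits put an arrow on each edge. If
$y$ is a lower neighbor of $x$, then
\[
 x\to y \ \text{ if } b(x)=b(y),\qquad y\to x\ \text{ if } b(x)\ne b(y).
\]
Read $x\to y$ as ``$x$ is ahead of $y$''. Changing $b(x)$ reverses all arrows
at $x$. A \df{sink} is a site all of whose arrows point to it. A \df{square} is
a cycle of length~4, and a \df{vortex} is a square whose arrows form a directed
cycle.

Going around a square, we follow an even number of its arrows. Indeed, this
holds when $b=0$, and changing a bit preserves it. Therefore
\begin{equation}\label{e.three}
 \text{a square containing a directed path of three edges is a vortex.}
\end{equation}

\begin{lemma}\label{l.cycle}
Let the edges of a layered network be oriented so that~\eqref{e.three} holds.
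Then every directed cycle has an edge that lies on a vortex.
\end{lemma}

\begin{proof}
We use induction on the number of sites. Let the network be obtained by adding
$L$ to $H$. Both $H$ and $L$ are smaller layered networks, so we can assume that
the cycle meets both. Then it contains a segment
\[
 p(u_{0})\to u_{0}\to\dots\to u_{k}\to p(u_{k})
\]
with all $u_{i}\in L$. Let $i$ be the last index with $p(u_{i})\to u_{i}$. Then
$i<k$ and $p(u_{i})\to u_{i}\to u_{i+1}\to p(u_{i+1})$. These four sites form a
square, which is a vortex by~\eqref{e.three}.
\end{proof}

A site $x\ne o$ \df{holds a token} if $b(x)\ne b(p(x))$, that is, if
$p(x)\to x$. The site $o$ always holds a token. Directly from the definitions,
\begin{equation}\label{e.copy}
 \text{if peers $x,y$ both hold tokens, then }\
 x\to y\iff p(x)\to p(y).
\end{equation}
An update will pass the token of a site on to its children. A site will wait
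only for those of its peers that hold tokens. By~\eqref{e.copy} and
Lemma~\ref{l.cycle}, a cycle of such waiting sites must pass over a vortex of
parents, and this is where we break it.

Call a site $x$ \df{urgent} if its layer contains a square $x,y,y',x'$, listed
in cyclic order, such that $x$ and $y$ hold tokens and
$p(x),p(y),p(y'),p(x')$ form a vortex. Of two peers holding tokens, exactly one
\df{precedes} the other:
\begin{itemize}
\item if just one of them is urgent, it precedes the other;
\item if both are urgent, the lower one precedes the upper one;
\item if neither is urgent and $x\to y$, then $y$ precedes $x$.
\end{itemize}

\medskip\noindent\textbf{The rule.}
Site $x$ is free, and its update changes $b(x)$, if and only if the following
three conditions hold.
\begin{enumerate}[(a)]
\item Site $x$ holds a token and none of its children does.
\item Site $x$ precedes each of its peers that holds a token.
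\item Either $x$ is a sink, or no child of $x$ has a peer holding a token.
\end{enumerate}
\medskip

The farthest bits are read when deciding whether a peer of $x$ is urgent, and
they are within distance~4. The purpose of~(c) is that an update out of turn,
which may create or destroy vortices, should not disturb the order already
established in a later layer.

When a free site $z$ is updated, it loses its token (unless $z=o$) and each of
its children gains one. No other token changes.

\begin{lemma}\label{l.update}
Let a free site $z$ be updated.
\begin{enumerate}[\upshape(i)]
\item No site becomes urgent. Only $z$ and its peers can cease to be urgent.
\item If a child $w$ of $z$ has a peer $x$ holding a token, then $x$ precedes
$w$ after the update.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Urgency in a layer $L\ne\{o\}$ depends only on the tokens in $L$ and the
arrows in $p(L)$. If $z\in L$, the only change in these is the loss of the token
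of $z$, and the statement is clear. If $z\notin L\cup p(L)$, nothing changes.
There remains the case $z=p(w)$ with $w\in L$. Squares of $L$ that avoid $w$ are
not affected. So it suffices to show that no square through $w$ witnesses
urgency, either before or after the update.

If $z$ is a sink, then all its arrows point inward before the update and outward
after it. At neither time does $z$ lie on a vortex. If $z$ is not a sink, then
by~(c) no peer of $w$ holds a token, before or after the update. In this case no
square through $w$ has tokens at two consecutive corners.

(ii) By~(c), the site $z$ was a sink, so $z\to p(x)$ after the update.
By~\eqref{e.copy}, we then have $w\to x$. By~(i), $w$ is not urgent. Hence $x$
precedes $w$, whether or not $x$ is urgent.
\end{proof}

\begin{lemma}\label{l.clock}
The rule is a clock.
\end{lemma}

\begin{proof}
A parent and its child are not both free, by~(a). Two peers are not both free,
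by~(b).

Let $x,z$ be different free sites, so they are not adjacent, and let $z$ be
updated. Since there are only two states, we just have to show that $x$ remains
free. The arrows at $x$ are unchanged. Hence~(a) still holds, and if $x$ was a
sink it still is. A peer of a child of $x$ has its parent adjacent to $x$, so it
is not a child of $z$ and gains no token. Hence~(c) still holds.

For~(b), note that the urgency of $x$ is unchanged, by
Lemma~\ref{l.update}(i). Let $y$ be a peer of $x$ holding a token after the
update. If the token is new, then $x$ precedes $y$ by Lemma~\ref{l.update}(ii).
Otherwise $x$ preceded $y$ before the update, and the only possible change is
that $y$ has ceased to be urgent. But if $x$ preceded an urgent site then $x$ is
urgent, so it still precedes $y$.
\end{proof}

\begin{lemma}\label{l.live}
Every configuration has a free site.
\end{lemma}

\begin{proof}
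Let $L$ be the latest layer in which some site holds a token. All token holders
of $L$ satisfy~(a) and~(c). If none of them satisfies~(b), then there is a cycle
$x_{1},x_{2},\dots$ of token holders in $L$, each preceded by the next. An
urgent site can be preceded only by an urgent site of smaller depth, so no site
on the cycle is urgent. Thus $x_{i}\to x_{i+1}$ for all $i$.
By~\eqref{e.copy}, the parents form a directed cycle in the layered network
$p(L)$. By Lemma~\ref{l.cycle}, some edge $p(x_{i})p(x_{i+1})$ lies on a vortex
of $p(L)$. This makes $x_{i}$ urgent, a contradiction.
\end{proof}

\section{The rule recovers}\label{s.recover}

We will number the tokens so that those issued by $o$ get the numbers
$1,2,\dots$, and those present elsewhere at the start get numbers $\le0$. The
latter may move out of turn. We show that they cannot make the former do so.

Fix a trajectory, split into updates of single sites. Let $m(x)$ be the number
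of sites other than $o$ on the path $x,p(x),\dots,o$ that hold a token at
time~0. Thus $0\le m(x)\le|x|$. Suppressing the time, define the
\df{generation} of $x$ and its positive part by
\[
 \gamma(x)=\tau(x)-m(x),\qquad \gamma^{+}(x)=\max\{\gamma(x),0\}.
\]
The following relations hold at time~0, and by~(a) every update preserves them:
\begin{align}
 \gamma(p(x))-\gamma(x)&=
  \begin{cases}1&\text{if $x$ holds a token,}\\0&\text{otherwise,}\end{cases}
  \qquad(x\ne o),\label{e.token}\\
 b(x)-b(y)&\equiv\gamma(x)-\gamma(y)\pmod 2.\label{e.parity}
\end{align}

\begin{lemma}\label{l.order}
Suppose that an update raises $\gamma(x)$ from $g-1$ to $g\ge1$. At this moment,
each lower neighbor $y$ of $x$ has $\gamma(y)=g$, and each upper neighbor $y$ has
$\gamma^{+}(y)=g-1$.
\end{lemma}

\begin{proof}
Consider the condition
\begin{equation}\label{e.inv}
 0\le\gamma^{+}(u)-\gamma^{+}(v)\le1
 \quad\text{whenever $u$ is a lower neighbor of $v$.}
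\end{equation}
It holds at time~0, when $\gamma^{+}=0$. Updates to a generation $\le0$ do not
change $\gamma^{+}$, and an update for which the lemma is true
preserves~\eqref{e.inv}. By induction we may therefore assume~\eqref{e.inv} just
before the update in question.

For the parent and the children of $x$, the lemma follows from~(a)
and~\eqref{e.token}. Let $y$ be a peer of $x$. Note that $\gamma(p(x))=g$.

\step{1}{It is impossible that $y$ holds a token and $x\to y$.}
By Lemma~\ref{l.update}(i), an urgent site has been urgent ever since time~0. So
it held a token at time~0 and has not been updated, which makes its generation
negative. Since $\gamma(x)\ge0$, the site $x$ is not urgent. If $y$ held a token
and $x\to y$, then $y$ would precede $x$, contrary to~(b).

\step{2}{If $y$ is lower than $x$, then $\gamma(y)=g$.}
The site $p(y)$ is a lower neighbor of $p(x)$, so $\gamma(p(y))\ge g$
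by~\eqref{e.inv}. Also $\gamma(y)\le g$ by~\eqref{e.inv}. If $\gamma(y)<g$, then
by~\eqref{e.token} the site $y$ holds a token and $\gamma(y)=g-1$.
By~\eqref{e.parity} we get $b(y)=b(x)$, hence $x\to y$. This contradicts step~1.

\step{3}{If $y$ is upper, then $\gamma^{+}(y)=g-1$.}
We have $\gamma^{+}(y)\le g-1$ by~\eqref{e.inv}, which settles the case $g=1$.
Let $g\ge2$. The site $p(y)$ is an upper neighbor of $p(x)$, so
$\gamma(p(y))\ge g-1$. If $\gamma(y)<g-1$, then $y$ holds a token and
$\gamma(y)=g-2$. Now $b(y)\ne b(x)$, hence again $x\to y$, contradicting step~1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.clock}]
By Lemmas~\ref{l.clock} and~\ref{l.live}, only the last sentence of the theorem
remains to be proved.

\step{1}{If $\gamma\ge0$ everywhere, then the configuration is marching.}
The assumption persists in every continuation of the trajectory. Let
\[
 h(x)=2\gamma(x)+|x|.
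\]
An update of $x$ raises $h(x)$ by~2. By~\eqref{e.inv}, $h$ is a height function,
and by~\eqref{e.parity} each arrow points to its end of smaller height. So the
sinks are the local minima of $h$, and there are no vortices and no urgent
sites. It follows that every sink satisfies (a), (b) and~(c). Conversely, apply
Lemma~\ref{l.order} to the update of any free site $x$. It shows that all
neighbors of $x$ have height $h(x)+1$.

\step{2}{If some site has been updated $2D$ times, then $\gamma\ge0$ everywhere.}
By~\eqref{e.token},
\begin{equation}\label{e.spread}
 \gamma(o)-D\le\gamma(x)\le\gamma(o)\quad\text{for all }x.
\end{equation}
If $\tau(y)\ge2D$, then $\gamma(o)\ge\gamma(y)\ge D$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.sim}]
The bits follow the clock. A site that is not free for the clock keeps its whole
state. If $x$ is free for the clock in configuration $\xi$, put
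$\sigma(y)=\xi(y).\Prev$ for its lower neighbors $y$, and
$\sigma(y)=\xi(y).\Cur$ for its upper neighbors and for $y=x$. The new state of
$x$ is
\[
 \bigl(f_{1}(\sigma)(x),\ \xi(x).\Cur,\ 1-b(x)\bigr).
\]
Another free site is not adjacent to $x$, so its update changes neither $\sigma$
nor, by Lemma~\ref{l.clock}, the freedom of $x$. Thus $f_{2}$ is commutative.
There is always a free site by Lemma~\ref{l.live}. By~\eqref{e.spread}, if one
site is updated infinitely often then all are.

A site $y$ of generation $g$ has $\bar\eta(y,g)$ in its $\Cur$ field, and after
its next update this value is in its $\Prev$ field. Let $g\ge1$ and consider the
update that takes $x$ from generation $g$ to $g+1$. By Lemma~\ref{l.order}, the
lower neighbors of $x$ have generation $g+1$ and the upper ones have generation
$g$. So $\sigma$ agrees with $\bar\eta(\cdot,g)$ on $x$ and its neighbors, which
is~\eqref{e.sim}. If all bits are initially~0, then $m=0$ and
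$\gamma^{+}=\gamma$ at all times, so the same argument applies to $g=0$.
\end{proof}

\section{Recovery time on boxes}\label{s.box}

\begin{proof}[Proof of Theorem~\ref{t.box}]
Use the layers of Example~\ref{x.layered}. The parent of a site $x$ is
determined by which of the points $x-e_{i}$ belong to the box, and its peers are
its neighbors other than its parent and children. So the rule at a site depends
only on the bits and the boundary that it sees nearby, and not on its position
or on the size of the box.

Fix the initial bits. Each stage $G$ in the construction of the box is itself a
box with the same parent map, and the rule can be run on $G$ alone. A
\df{timetable} for $G$ is a finite trajectory on $G$, starting from the given
bits, such that
\begin{enumerate}[(T1)]
\item at its end only $o$ holds a token;
\item two updates of the same site are at least $2d$ steps apart;
\item updates at the two ends of an edge of direction $j$ are at least $j$ steps
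apart.
\end{enumerate}
The single site $o$ has the empty timetable. Let $G$ arise from $H$ by adding a
layer $L$ in direction $i$, and suppose that $H$ has a timetable. All edges
within $L$ and within $p(L)$ have directions $j>i$.

\step{1}{Keep $H$ idle, and repeatedly update all free sites of $L$ together.
After $2D+2$ such batches, $L$ has no tokens.}
Since $L$ is the last layer of $G$, a token holder in $L$ is free whenever it
satisfies~(b). The urgent sites of least depth in $L$ do, and no site becomes
urgent. So after $D+1$ batches $L$ has no urgent sites.

From then on, precedence follows the arrows. By~\eqref{e.copy}, the parents of a
directed path of token holders form a directed path in the box $p(L)$. Since no
site is urgent, no edge of the latter path lies on a vortex of $p(L)$. This path
cannot have two opposite steps. Otherwise take two such steps $e$ and $-e$ with
no step $\pm e$ between them. The argument of Lemma~\ref{l.cycle}, with $u-e$ in
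place of $p(u)$, would then put one of the edges between them on a vortex of
$p(L)$. Hence directed paths of token holders have at most $D$ edges, and there
are no directed cycles of them. So $D+1$ further batches remove all tokens.

\step{2}{The box $G$ has a timetable at most $d(4D+5)$ steps longer than that of
$H$.}
Carry out the batches of step~1, allotting $2d$ steps to each and making the
updates in the first of these. Then follow the timetable of $H$. Whenever it
updates $p(x)$ in step $t$, for some $x\in L$, update $x$ in step $t+i$.

Let us check that all these updates are allowed. By~(T2), $x$ gives up its token
before the next update of $p(x)$. By~(T3), the parent of a peer of $x$ is not
updated in steps $t-i,\dots,t+i$. Therefore no peer of $x$ holds a token when
$p(x)$ is updated, or when $x$ is. So $x$ is free in step $t+i$, and the new
layer does not violate (a) or~(c) for any update in $H$. Condition~(b) in $H$
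does not involve $L$.

Property~(T1) is clear. Properties (T2) and~(T3) within $L$ are inherited from
$p(L)$ and from the spacing of the batches. On an edge between $p(x)$ and $x$,
updates are at least $\min\{i,2d-i\}=i$ steps apart. The added length is at most
$2d(2D+2)+d$.

\medskip
There are $D$ layers to add, so the whole box has a timetable of length at most
$dD(4D+5)$. At its end $\gamma(x)=\gamma(o)\ge0$ for all $x$, by~(T1)
and~\eqref{e.token}. By~(G2), the synchronous trajectory also has $\gamma\ge0$ at
that time. It is then marching, by step~1 of the proof of Theorem~\ref{t.clock}.
\end{proof}

\section{Holes require memory}\label{s.holes}

We now consider arbitrary clocks. The plan is to wind a piece of correct history
around a cycle, so that each site on the cycle waits for the next. We must then
show that no signal from the rest of the network can release them.

\begin{proof}[Proof of Theorem~\ref{t.holes}]
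Let $\ell=10r$. The network consists of the lattice points on the two segments
$[0,(2k-1)\ell]\times\{0,\ell\}$ and on the \df{rungs} $\{i\ell\}\times[0,\ell]$,
$0\le i\le2k-1$. It has $2k-1$ holes and at most $6k\ell$ sites. Its shortest
cycle has length $4\ell$, so every ball of radius $r$ is a tree in which distances
are the same as in the network. For $1\le j\le k$, the rectangle whose vertical
sides are rungs $0$ and $2j-1$ is a cycle of length $4\ell j$.

Suppose that there is a recovering clock of radius $r$ with at most $q$ states
per site, where $q^{2r}\le k$. Fix a marching configuration, with height function
$h_{0}$ and histories $\zeta$. Let
\[
 s(x,u)=\zeta\bigl(x,(u-h_{0}(x))/2\bigr)
\]
be the state of $x$ at height $u$. Call a height function $h$ on a ball
\df{admissible} if $h\equiv h_{0}\pmod2$ and $h\ge\max h_{0}$.

\step{1}{Let $h$ be admissible on the ball $B$ of radius $r$ around $x$, and let
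each $v\in B$ have state $s(v,h(v))$. Then $x$ is free if and only if it is a
local minimum of $h$, and in that case its next state is $s(x,h(x)+2)$.}
The formula $\hat h(v)=\min_{w\in B}(h(w)+\dist(w,v))$ extends $h$ to a height
function on the network, with $\hat h\ge h_{0}$ and $\hat h\equiv h_{0}\pmod 2$.
It can be reached from $h_{0}$ by raising local minima. Indeed, among the sites
still below $\hat h$, one of least height is a local minimum. So the given states
on $B$ are defined, and they occur, with these heights, in a trajectory starting
from the marching configuration. The claim follows, since $x$ reads only $B$.

The same argument shows that from any marching configuration every site can be
brought to an update. Since the clock recovers, this is then true from every
configuration. We will construct one for which it is false.

\step{2}{Construction of a configuration $\xi$.}
Let $c_{1},\dots,c_{2r}$ be consecutive sites of rung~0. Choose
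$u\ge2r+\max h_{0}$ with $u-1\equiv h_{0}(c_{1})\pmod2$. Among the $k+1$ words
\[
 \bigl(s(c_{i},u+4\ell a-i)\bigr)_{1\le i\le2r},\qquad a=0,\dots,k,
\]
two are equal, say those for $a<a'$. Let $n=4\ell(a'-a)$. Continue the numbering
$c_{1},c_{2},\dots$ around the rectangle of length $n$ through rung~0, so that
$c_{n+i}=c_{i}$. For $1\le i\le n+2r$, give $c_{i}$ the height $u+4\ell a'-i$ and
the state belonging to this height. The sites $c_{1},\dots,c_{2r}$ receive two
heights each, but by the choice of $a,a'$ only one state.

From each site $v_{0}$ of degree~3 on the rectangle, a path
$v_{0},v_{1},\dots,v_{4r}$ leads away from the rectangle. Call it a \df{branch}.
The branches are disjoint, and none starts on rung~0. Give $v_{i}$ the height of
$v_{0}$ plus $i$, and the state belonging to this height. All other states of
$\xi$ are arbitrary. Let $K$ consist of the rectangle and the sites
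$v_{1},\dots,v_{3r}$ of all branches.

By the end of step~1, there is a sequence $\rho$ of single updates, starting from
$\xi$, after which some site $x\in K$ is free. Take a shortest one. It updates no
site of $K$.

\step{3}{We have $x=v_{j}$ on some branch, with $2r<j\le3r$.}
Otherwise the ball of radius $r$ around $x$ is contained in $K$, so it still has
its states from $\xi$. These come from a single admissible height function on the
ball: for $x=c_{i}$, choose the index with $r<i\le n+r$. In this function $x$ has
a neighbor of smaller height. By step~1, $x$ is not free.

\step{4}{There is a configuration in which $v_{j-1}$ and $v_{j}$ are both free.}
Let $\xi'$ differ from $\xi$ only at $v_{1},\dots,v_{r}$ on this branch. There,
give $v_{i}$ the height of $v_{r+1}$ plus $r+1-i$, and the state belonging to this
height. The altered sites are at distance greater than $r$ from $v_{j}$ and from
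all sites outside $K$. So $\rho$ can also be carried out from $\xi'$, and it makes
$v_{j}$ free.

In $\xi'$, the site $v_{r+1}$ is a local minimum of the heights along the branch.
Raising it by~2 makes $v_{r+2}$ a local minimum, and so on. By step~1, the
possibly empty sequence $\rho'=(v_{r+1},\dots,v_{j-2})$ can be carried out from
$\xi'$, and it makes $v_{j-1}$ free.

The sequences $\rho$ and $\rho'$ update disjoint sets of sites. By repeated use of
commutativity, each can be carried out after the other, and the two orders end in
the same configuration. Neither sequence updates $v_{j-1}$ or $v_{j}$. The order
$\rho,\rho'$ shows that $v_{j}$ is free at the end, and the order $\rho',\rho$
shows that $v_{j-1}$ is.

\medskip
Step~4 contradicts the definition of a clock.
\end{proof}

\begin{remark}
Theorem~\ref{t.holes} concerns clocks that return to the marching schedule. It
does not exclude clocks that settle into some other schedule, or commutative
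simulations in which adjacent sites may be free together. Two further questions
remain open here: whether every bipartite network has a recovering clock of some
fixed radius with finitely many states, and whether the recovery time on boxes can
be made linear in $D$ with a bounded number of states.
\end{remark}

\end{document}
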